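# Oracle equivalence of renewable expectile regression for arbitrary covariate streams, and its cost in storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of renewable expectile regression assumes independent and identically distributed (i.i.d.) observations, a fixed dimension $p$, bounded covariates, a bounded error density and a large first batch. We remove these assumptions by correcting the usual summary statistics with a random sample of expected size at most $m$. We require only that the expectile scores be conditionally centred and uncorrelated, with variance at most $\sigma^2$. For every batch schedule and $m\gtrsim p\log(2p)$, the expected squared distance between the fitted values of the new estimator and those of the full-data oracle is $O(\sigma^2p\lambda/m)$. Here $\lambda$ is an expected sum of leverages. With $N$ observations it is $O(p\log N)$ for i.i.d. covariates and for polynomially bounded integer covariates. Under the original assumptions, the same estimator is within $o_p(1/N)$ of the oracle with polylogarithmic storage. For rational expectile levels other than $1/2$, integer streams of polynomial length and magnitude, and polynomial budgets $B\gtrsim p^2\log^2p$, we show that the optimal worst-case squared distance with $B$ bits is $\sigma^2p^3/B$, up to a factor $O(\log^2p)$.

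**Keywords:** Streaming data; Expectile regression; Renewable estimation; Leverage sampling; Storage lower bound

## 1. Introduction

When data arrive in batches and cannot all be kept, an estimator must be updated from the newest batch and a short summary of the earlier ones. Its natural benchmark is the oracle estimator, which uses all observations. Least squares can reproduce its oracle exactly. For other losses, the renewable method of Luo and Song (2020) replaces the past loss by a quadratic approximation.

Expectile regression (ER; Newey and Powell, 1987) describes covariate effects away from the mean through an asymmetric squared loss. Cao, Wang and Hu (2026), abbreviated CWH below, developed its renewable version, **ReER**. Their theorems state that ReER is consistent, has the normal limit of the oracle, and lies within $O_p(1/N)$ of it. They work with i.i.d. data in fixed dimension, bounded covariates, a compact parameter space, a bounded error density and a first batch of diverging size.

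Later work has moved in other directions. Cao and Wang (2026) detect or down-weight abnormal batches. Gao et al. (2026) and Ham, Yu and Jacobson (2026) correct the renewable loss in sparse models with i.i.d. observations. Lee, Zummo and Wu (2026) study stochastic gradient estimation of a single expectile from a dependent series. The earlier one-pass guarantees of Frostig et al. (2015) concern smooth losses and i.i.d. data. To our knowledge, no existing result gives oracle equivalence for ER when the covariates may trend or depend on past responses and the dimension is unrestricted.

ReER itself cannot have such a guarantee. Section 4 shows that it can fail to be equivalent to the oracle, and can even converge at a polynomially slower rate. We therefore propose a sample-corrected estimator, **SReER**. Our contributions are as follows.

First, under a single moment condition, we bound its distance from the oracle for every dimension, covariate process and batch schedule (Theorem 1). The covariates enter only through a sum of leverages. With a large enough stored sample, SReER inherits the limit law of the oracle (Theorem 2).

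Second, a bounded error density gives a higher-order bound (Theorem 3). In the setting of CWH, polylogarithmic storage yields distance $o_p(1/N)$, with no condition on the first batch.

Third, Theorem 1 is optimal up to logarithms in the worst case, for large $p$, integer data of polynomial size and polynomial storage budgets (Theorem 4 and Corollary 1).

Finally, for non-random covariates, a second construction with larger storage removes all dependence on the design (Theorem 5).

Section 2 defines the estimator and Section 3 states its properties. Section 4 gives the two counterexamples for ReER, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Methodology

### 2.1 Model and Notations

Fix $\tau\in(0,1)$ and put
$$\omega(u)=|\tau-I(u<0)|,\qquad \rho(u)=\tfrac12\omega(u)u^2,\qquad \psi(u)=\rho'(u)=\omega(u)u .$$
Let $a=\min(\tau,1-\tau)$ and $\kappa=|2\tau-1|$. The slopes of $\psi$ lie in $[a,1]$.

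The observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ are numbered consecutively. Batch $t$ has index set $I_t$ and non-random size $n_t\ge1$. We write $N_b=\sum_{t\le b}n_t$, and $t(i)$ for the batch containing $i$. Let $r_i(\beta)=y_i-x_i^\top\beta$ and $\epsilon_i=r_i(\beta_0)$, where $\beta_0$ is the true parameter. The oracle is
$$\hat\beta_b^\star\in\arg\min_\beta\sum_{i\le N_b}\rho(r_i(\beta)).$$
Observations with $x_i=0$ do not affect it and are ignored. If a minimiser is not unique, we take the one of least norm.

Put $A_t=\sum_{i\in I_t}x_ix_i^\top$ and $V_t=\sum_{s\le t}A_s$, with $V_0=0$. Write $\|v\|_A^2=v^\top Av$, and $A^+$ for the Moore–Penrose inverse. Then $\|\beta-\beta'\|_{V_b}$ is the Euclidean distance between two vectors of fitted values. Define
$$h_{it}=x_i^\top V_t^+x_i\quad(t\ge t(i)),\qquad \ell_i=h_{i,t(i)},\qquad \Lambda_b=\sum_{i\le N_b}\ell_i,\qquad \lambda_b=\max(1,\mathbb E\Lambda_b).$$
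The leverage $h_{it}$ is non-increasing in $t$, and $\sum_{i\le N_t}h_{it}\le p$.

### 2.2 SReER: sample-corrected renewable expectile regression

A quadratic summary freezes the weight of each observation at $\tau$ or $1-\tau$. This causes an error only if the residual later changes sign. We estimate the total error from a small sample, which is thinned as the stream grows.

**Algorithm 1 (SReER with budget $m\ge1$).** Start from $\check\beta_0=0$ and $R_0=\emptyset$. When batch $t$ arrives, proceed as follows.

1. *Pilot.* Compute
$$\check\beta_t\in\arg\min_\beta\Big\{\frac a2\|\beta-\check\beta_{t-1}\|_{V_{t-1}}^2+\sum_{i\in I_t}\rho(r_i(\beta))\Big\}.\tag{1}$$

2. *Summaries.* For $i\in I_t$, set $\check r_i=r_i(\check\beta_t)$, $\omega_i=\omega(\check r_i)$ and $q_i=\ell_i^{3/2}/(\ell_i+\check r_i^2)$. Update $V_t$ and
$$H_t=\sum_{i\le N_t}\omega_ix_ix_i^\top,\qquad U_t=\sum_{i\le N_t}\omega_ix_iy_i,\qquad Q_t=\sum_{i\le N_t}q_i .$$

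3. *Thinning.* Let
$$\pi_{it}=\min\Big\{1,\ \frac m2\Big(\frac{h_{it}}p+\frac{q_i}{Q_t}\Big)\Big\},\tag{2}$$
with $\pi_{i,t-1}=1$ for $i\in I_t$. Form $R_t$ by keeping each $i\in R_{t-1}\cup I_t$ independently with probability $\pi_{it}/\pi_{i,t-1}$.

4. *Estimate.* Define
$$\tilde{\mathcal L}_t(\beta)=\tfrac12\beta^\top H_t\beta-U_t^\top\beta+\sum_{i\in R_t}\pi_{it}^{-1}\big\{\rho(r_i(\beta))-\tfrac12\omega_ir_i(\beta)^2\big\},\tag{3}$$
$$J_t=H_t-\sum_{i\in R_t}\pi_{it}^{-1}(\omega_i-a)x_ix_i^\top .$$
If $J_t\succeq\frac a2V_t$, let $\tilde\beta_t$ minimise (3), which is then convex. Otherwise set $\tilde\beta_t=H_t^+U_t$.

The random numbers in Step 3 are independent of the data. Given the data, the events $\{i\in R_b\}$ are therefore independent, with probabilities $\pi_{ib}$.

### 2.3 Some remarks

The quadratic part of (3) is the renewable summary of Luo and Song (2020) and CWH, with the weights taken from a separate pilot. The correction is a difference estimator with a Taylor control variate, as used in subsampling MCMC by Bardenet, Doucet and Holmes (2017) and Quiroz et al. (2019).

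Leverage sampling in a stream is due to Kelner and Levin (2013) and Cohen, Musco and Pachocki (2016). Giving priority to small residuals recalls Portnoy and Koenker (1997). The pilot uses quadratic lower bounds on past losses, as in Hazan, Agarwal and Kale (2007), and we analyse it by the method of Lai and Wei (1982).

What makes the combination work is that the sampling variance is governed by the cumulative error of the pilot, which is of order $\sigma^2\lambda_b$. Sampling the loss itself would bring in the residual sum of squares, which is typically of order $\sigma^2N_b$.

### 2.4 Computation complexity

By (2), $\mathbb E|R_t|\le m$ for every $t$. The algorithm thus keeps $O(p^2+mp)$ numbers in expectation, against $O(p^2)$ for ReER. Each batch requires the convex fit (1) and $O((n_t+|R_{t-1}|)p^2+p^3)$ further operations. Step 4 is needed only when an estimate is requested.

## 3. Large Sample Properties

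Let $\mathcal G_t$ be generated by the first $t-1$ batches and the covariates of batch $t$. Our basic condition is the following.

**(A1)** Given $\mathcal G_t$, the scores $\psi(\epsilon_i)$, $i\in I_t$, have mean zero, are uncorrelated, and have variance at most $\sigma^2$.

A zero mean says that the conditional $\tau$-expectile of $\epsilon_i$ is zero, so (A1) weakens condition (C2) of CWH. The covariates need no moments and may depend on earlier batches. Autoregressions are covered by taking batches of size one. Only Theorem 3 uses a second condition.

**(A2)** Given $\mathcal G_t$, each $\epsilon_i$, $i\in I_t$, has a density bounded by $\bar f$.

Put $\delta_m=p\exp\{-a^2m/(18p)\}$ and $m_0=36a^{-2}p\log(2p)$. In limit statements, $\tau$, $\sigma$ and $\bar f$ are fixed. The budget $m$ is constant along each stream but may depend on the horizon.

**Theorem 1 (Distance from the oracle).** *Under (A1), for all $p$, $b$, $m$ and all batch sizes,*
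$$\mathbb E\|\tilde\beta_b-\hat\beta_b^\star\|_{V_b}^2\le\frac{9\kappa^2\sigma^2}{a^4}\Big(\frac{8p}m+\delta_m\Big)\mathbb E\Lambda_b .$$
*If $m\ge m_0$, the right side is at most $144\kappa^2a^{-6}\sigma^2p\lambda_b/m$.*

The following bounds on $\Lambda_b$ are essentially known. Part (iii) is standard, and (iv) is due to Woodruff and Yasuda (2022).

**Proposition 1.**

- *(i) For every stream, $\Lambda_b\le pb$.*
- *(ii) For i.i.d. covariates with any distribution, $\mathbb E\Lambda_b\le p\{1+\log(N_b/n_1)\}$.*
- *(iii) If $s\le b$ and $V_s$ is invertible, then $\Lambda_b\le\Lambda_s+\log(\det V_b/\det V_s)$.*
- *(iv) For integer covariates bounded in absolute value by $L\ge1$, $\Lambda_b\le p+p\log(pN_bL^2)$.*

**Remark 1.** Suppose the design is non-random with rank $p$, and the score variances are at least a fixed $\sigma_0^2>0$. Then $\mathbb E\|\hat\beta_b^\star-\beta_0\|_{V_b}^2\ge\sigma_0^2p$ (Appendix A.1). The ratio of the risks of SReER and the oracle therefore tends to one whenever $m\ge m_0$ and $m/\lambda_b\to\infty$. No growth restriction on $p$ is involved.

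**Theorem 2 (Limit law and asymptotic normality).** *Assume (A1), $m\ge m_0$ and $p\lambda_b/m\to0$. Then*
$$V_b^{1/2}(\tilde\beta_b-\beta_0)=V_b^{1/2}(\hat\beta_b^\star-\beta_0)+o_p(1)$$
*in Euclidean norm.*

*In particular, let the observations be i.i.d. from a fixed law satisfying (A1), with $\mathbb Exx^\top$ finite and positive definite and $P(\epsilon=0)=0$. If $N_b\to\infty$ and $m/\log N_b\to\infty$, then for every batch schedule*
$$\sqrt{N_b}(\tilde\beta_b-\beta_0)\xrightarrow{d}N(0,\Sigma_w^{-1}\Omega\Sigma_w^{-1}),\tag{4}$$
*where $\Sigma_w=\mathbb E[\omega(\epsilon)xx^\top]$ and $\Omega=\mathbb E[\psi(\epsilon)^2xx^\top]$.*

The first statement also covers non-normal oracle limits. These arise, for example, when the error has an atom at zero (Holzmann and Klar, 2016).

**Theorem 3 (Higher-order equivalence).** *Assume (A1) and (A2), and let $\bar h_b=\max_{i\le N_b}h_{ib}$. There is $C=C(\tau,\sigma,\bar f)$ such that, for all $p$, $b$, $m$ and $\eta\in(0,1)$:*

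- *(i) with probability at least $1-\eta$, $\ \|\tilde\beta_b-\hat\beta_b^\star\|_{V_b}^2\le C\eta^{-4}\bar h_b\lambda_b^4$;*
- *(ii) with probability at least $1-\eta-\delta_m$, $\ \|\tilde\beta_b-\hat\beta_b^\star\|_{V_b}^2\le C\eta^{-6}\bar h_b\lambda_b^5/m$.*

**Remark 2.** Under the conditions of CWH, even without $n_1\to\infty$, the matrix $V_b/N_b$ has a positive definite limit, $\bar h_b=O_p(1/N_b)$ and $\lambda_b=O(\log N_b)$. Hence
$$\|\tilde\beta_b-\hat\beta_b^\star\|=\begin{cases}O_p(\log^2N_b/N_b)&\text{for any }m,\\ O_p(1/N_b)&\text{if }m\ge\log^5N_b,\\ o_p(1/N_b)&\text{if }m/\log^5N_b\to\infty.\end{cases}$$
In that setting (4) holds with fixed $m$, and so with the same order of storage as ReER.

We do not use Theorem 3 of CWH. The last step of its proof treats $\sum_tn_t\|\tilde\beta_t-\beta_0\|^2$, for their estimator, as $O_p(1)$. The root-$N_t$ rates suggest the order $\sum_tn_t/N_t$ instead, which is $\log b$ for equal batches.

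We next ask how much storage is necessary. A *$B$-bit estimator* retains one of at most $2^B$ states between batches. It sees the whole current batch, and it may use unlimited computation and random numbers independent of the data.

**Theorem 4 (Storage lower bound).** *Fix $\tau\ne1/2$ and an integer $r\ge2$. There are positive constants $c,C,p_0$, depending only on $\tau$ and $r$, with the following property. Let $p\ge p_0$ and $p^2\le B\le p^r$. For every $B$-bit estimator $\bar\beta$, there is a two-batch stream with non-random covariates and independent errors, satisfying (A1) with $\sigma=2$, such that*
$$\mathbb E\|\bar\beta-\hat\beta_2^\star\|_{V_2}^2\ge c\,p^3/B .$$
*The stream has at most $CB/p$ observations, and its covariates are integers bounded by $C\sqrt{B/p}$.*

Thus, as $p\to\infty$, a squared distance of $o(\sigma^2p)$ on all streams requires $B/p^2\to\infty$.

To compare the two bounds in the same units, consider streams of at most $p^r$ observations whose covariates and responses are integers bounded by $p^r$, and which satisfy (A1) for some $\sigma\ge1$. Let $\mathcal R(p,B)$ be the infimum over $B$-bit estimators of the supremum over these streams of $\sigma^{-2}\mathbb E\|\bar\beta-\hat\beta_b^\star\|_{V_b}^2$.

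**Corollary 1 (Optimal distance).** *Fix a rational $\tau\ne1/2$ and an integer $r\ge3$. There are $c,C>0$ such that, for all large $p$ and $Cp^2\log^2p\le B\le p^r$,*
$$c\,\frac{p^3}B\le\mathcal R(p,B)\le C\,\frac{p^3\log^2p}B .$$
*A finite-precision version of SReER attains the upper bound.*

Dagan, Kur and Shamir (2019) proved quadratic memory bounds for streaming linear prediction. Closer in technique are the bounds for sketches that approximate norms $\|Av\|$. From Li, Wang and Woodruff (2021) we borrow the use of the Fourier spectrum of $|x^\top z|$ on the cube. Li (2026) improves the dependence of such bounds on the dimension. Those results concern function values, whereas Theorem 4 concerns a single minimiser under a correctly specified model.

Finally, $\Lambda_b$ can be of order $N_b$ when real covariates grow exponentially. For non-random designs, more storage removes this dependence.

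**Theorem 5 (A bound free of the design).** *Assume (A1) with non-random covariates. Let $D=1+\lfloor\log_2N_b\rfloor$, and let $K\ge6a^{-2}pD$ be an integer. The one-pass estimator $\bar\beta_b$ of Appendix A.7 retains at most $Kp^2D$ weighted observations and $D$ vectors, and satisfies*
$$\mathbb E\|\bar\beta_b-\hat\beta_b^\star\|_{V_b}^2\le\frac{12\sigma^2p^2D}{a^4K}.$$

For fixed $p$, polylogarithmically many stored observations therefore give oracle equivalence uniformly over all non-random designs.

## 4. Two Examples

The following examples show that the correction is needed. Let $\beta_b^{\rm R}$ be ReER, in either its implicit or its one-step form (CWH, equations (12) and (13)). Take $p=1$, $x_i=1$ and $\beta_0=0$. Let $\zeta_i$ be i.i.d. with $P(\zeta_i=-1)=\tau$ and $P(\zeta_i=1)=1-\tau$. Both examples satisfy (A1).

**Proposition 2.**

- *(i) Let $\tau>1/2$. Independently for each $i$, let $y_i$ equal $\zeta_i$ or $0$ with probability $1/2$ each. With two batches of size $n\to\infty$, $\sqrt n(\beta_2^{\rm R}-\hat\beta_2^\star)$ does not tend to zero in probability.*
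- *(ii) Let $\tau>3/4$, $2(1-\tau)<\alpha<1/2$ and $y_i=i^{-\alpha}\zeta_i$. With batches of size one, $N^\alpha\beta_N^{\rm R}\to-\kappa/(1-\alpha)$ with positive probability.*

In both cases the oracle is $O_p(N^{-1/2})$. By Theorem 1, SReER is within $o_p(N^{-1/2})$ of it when $m/\log N\to\infty$.

## 5. Conclusion and Discussion

A small leverage sample extends the oracle property of renewable ER to general covariate streams under a second-moment condition. In the range of Corollary 1, its worst-case accuracy per stored bit is optimal up to a squared logarithm.

Several questions remain. The lower bound concerns reproducing the oracle, not estimating $\beta_0$, and its errors violate (A2). The optimal trade-off under (A2) in high dimension is not determined here, and we do not claim that the powers of $\lambda_b$ in Theorem 3 are sharp. We also do not know whether the design-free guarantee of Theorem 5 is possible with storage nearly quadratic in $p$. Our results are theoretical, and the numerical performance of SReER remains to be studied.

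## Appendix A. Technical Proofs

We use three elementary facts about a matrix $V\succeq0$.

- **(F1)** If $V=\sum w_ix_ix_i^\top$ with $w_i\ge0$, then $\|\sum w_ic_ix_i\|_{V^+}^2\le\sum w_ic_i^2$.
- **(F2)** For $v$ in the range of $V$, $\|v\|_{V^+}^2=\sup_u(2u^\top v-\|u\|_V^2)$. Hence $|u^\top v|\le\|u\|_V\|v\|_{V^+}$, and $\|v\|_{V^+}$ does not increase when $V$ increases.
- **(F3)** Suppose $F-\frac c2\|\cdot\|_V^2$ is convex and differentiable, $\nabla F$ takes values in the range of $V$, and $\beta_F$ minimises $F$. Then $\|\beta-\beta_F\|_V\le c^{-1}\|\nabla F(\beta)\|_{V^+}$ for every $\beta$.

### A.1 Lemma 1 and its proof

**Lemma 1.** *Let $\theta_t=\check\beta_t-\beta_0$, $\hat\theta=\hat\beta_b^\star-\beta_0$ and $s^2=\sigma^2a^{-2}\mathbb E\Lambda_b$. Under (A1), for every $\gamma>0$,*
$$\mathbb E\|\hat\theta\|_{V_b}^2\le s^2,\qquad \mathbb E\sum_{t\le b}\|\theta_t\|_{A_t}^2\le4s^2,\qquad P\Big(\max_{t\le b}\|\theta_t\|_{V_t}>\gamma\Big)\le\frac{2s^2}{\gamma^2}.$$

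*Proof.* Put $g_t=\sum_{i\in I_t}x_i\psi(\epsilon_i)$ and $G_t=g_1+\dots+g_t$. By (A1),
$$\mathbb E(g_t\mid\mathcal G_t)=0,\qquad \mathbb E(\|g_t\|_{V_t^+}^2\mid\mathcal G_t)\le\sigma^2\sum_{i\in I_t}\ell_i .$$
By (F2),
$$\|G_t\|_{V_t^+}^2\le\|G_{t-1}\|_{V_{t-1}^+}^2+2G_{t-1}^\top V_t^+g_t+\|g_t\|_{V_t^+}^2 .$$
The middle term is integrable by induction and has mean zero. Hence $\mathbb E\|G_b\|_{V_b^+}^2\le\sigma^2\mathbb E\Lambda_b$. The oracle's first-order condition with (F1), and then (F3), give
$$\|G_b\|_{V_b^+}\le\|\hat\theta\|_{V_b}\le a^{-1}\|G_b\|_{V_b^+}.\tag{5}$$
This proves the first claim. The left inequality also gives the lower bound in Remark 1.

The first-order condition of (1) is
$$aV_{t-1}(\theta_t-\theta_{t-1})=\sum_{i\in I_t}x_i\psi(\epsilon_i-x_i^\top\theta_t).$$
Take the inner product with $2\theta_t/a$ and use $u\psi(\epsilon-u)\le u\psi(\epsilon)-au^2$. Writing $\Phi_t(\theta)=\|\theta-\theta_{t-1}\|_{V_{t-1}}^2+\|\theta\|_{A_t}^2$, we obtain
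$$\|\theta_t\|_{V_t}^2-\|\theta_{t-1}\|_{V_{t-1}}^2+\Phi_t(\theta_t)\le\frac2ag_t^\top\theta_t.\tag{6}$$

The quadratic $\Phi_t$ is minimised at the $\mathcal G_t$-measurable point $\mu_t=V_t^+V_{t-1}\theta_{t-1}$. We have $\Phi_t(\theta)\ge\|\theta-\mu_t\|_{V_t}^2$ and $\|\mu_t\|_{V_t}\le\|\theta_{t-1}\|_{V_{t-1}}$. Therefore
$$\frac2ag_t^\top(\theta_t-\mu_t)\le\frac2{a^2}\|g_t\|_{V_t^+}^2+\frac12\Phi_t(\theta_t),$$
and (6) yields
$$\|\theta_t\|_{V_t}^2-\|\theta_{t-1}\|_{V_{t-1}}^2+\frac12\|\theta_t\|_{A_t}^2\le\frac2ag_t^\top\mu_t+\frac2{a^2}\|g_t\|_{V_t^+}^2 .$$
Again $g_t^\top\mu_t$ is integrable by induction and conditionally centred. So for every stopping time $\nu\le b$,
$$\mathbb E\Big(\|\theta_\nu\|_{V_\nu}^2+\frac12\sum_{t\le\nu}\|\theta_t\|_{A_t}^2\Big)\le2s^2 .$$
Taking $\nu=b$ gives the second claim. Stopping when $\|\theta_t\|_{V_t}$ first exceeds $\gamma$ gives the third. ∎

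### A.2 Proofs of Theorem 1 and Proposition 1

Write $V=V_b$ and $w_i=I(i\in R_b)/\pi_{ib}$, and define
$$d_i=\psi(r_i(\hat\beta_b^\star))-\omega_ir_i(\hat\beta_b^\star).$$
The vector $d$ depends only on the data. If $d_i\ne0$, exactly one of $r_i(\hat\beta_b^\star)$ and $\check r_i$ is negative. Then $\epsilon_i$ lies between $x_i^\top\hat\theta$ and $x_i^\top\theta_{t(i)}$, and
$$|d_i|\le\kappa|x_i^\top(\hat\theta-\theta_{t(i)})|,\qquad|\check r_i|\le|x_i^\top(\hat\theta-\theta_{t(i)})|.\tag{7}$$
Lemma 1 and Minkowski's inequality give
$$\mathbb E\|d\|^2\le9\kappa^2\sigma^2a^{-2}\mathbb E\Lambda_b.\tag{8}$$

*The main branch.* Let $\mathcal J=\{J_b\succeq\frac a2V\}$. Since $\rho(u)-\frac a2u^2$ is convex, $\tilde{\mathcal L}_b$ is a convex function plus a quadratic with Hessian $J_b$. The oracle's first-order condition gives
$$-\nabla\tilde{\mathcal L}_b(\hat\beta_b^\star)=Z:=\sum_i(w_i-1)x_id_i .$$
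By (F3) and the conditional independence of the $w_i$,
$$\|\tilde\beta_b-\hat\beta_b^\star\|_V\le\frac2a\|Z\|_{V^+}\ \text{ on }\mathcal J,\qquad \mathbb E(\|Z\|_{V^+}^2\mid\text{data})=\sum_i(\pi_{ib}^{-1}-1)h_{ib}d_i^2.\tag{9}$$
By (2), $(\pi_{ib}^{-1}-1)h_{ib}\le2p/m$.

*The fallback branch.* Off $\mathcal J$, we have $H_b(\hat\beta_b^\star-\tilde\beta_b)=\sum_ix_id_i$ and $H_b\succeq aV$. Hence
$$\|\tilde\beta_b-\hat\beta_b^\star\|_V\le a^{-1}\Big\|\sum_ix_id_i\Big\|_{V^+}\le a^{-1}\|d\|.\tag{10}$$

To bound the probability of this branch, we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). It states that independent centred symmetric $p\times p$ matrices with $\lambda_{\max}(Y_i)\le R$ and $\|\sum\mathbb EY_i^2\|\le v$ satisfy
$$P\Big\{\lambda_{\max}\Big(\sum Y_i\Big)\ge u\Big\}\le p\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).$$
Here $J_b=aV-\sum_i(w_i-1)(\omega_i-a)x_ix_i^\top$. Given the data, apply the inequality to
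$$Y_i=(w_i-1)(\omega_i-a)(V^+)^{1/2}x_ix_i^\top(V^+)^{1/2},$$
with $R=v=2p/m$ and $u=a/2$. Since $16(1+a/6)<18$, we get $P(\mathcal J^c\mid\text{data})\le\delta_m$.

Combining the two branches,
$$\mathbb E\big(\|\tilde\beta_b-\hat\beta_b^\star\|_V^2\mid\text{data}\big)\le a^{-2}(8p/m+\delta_m)\|d\|^2.\tag{11}$$
With (8), this proves the first bound. If $m\ge m_0$, then $\delta_m\le e^{-a^2m/(36p)}\le14p/(a^2m)$, and the second bound follows because $8a^2\le2$. ∎

*Proof of Proposition 1.* Each batch contributes at most $p$, which gives (i). For i.i.d. covariates, exchangeability gives $\mathbb Eh_{it}\le p/N_t$. Since $\sum_tn_t/N_t\le1+\log(N_b/n_1)$, part (ii) follows.

Splitting batches can only increase the $\ell_i$, so for (iii) and (iv) we may take batches of size one. Let $P_i$ be the product of the non-zero eigenvalues of $V_i$, with $P_0=1$. If $x_i$ is in the range of $V_{i-1}$, then $P_{i-1}/P_i=1-\ell_i\le e^{-\ell_i}$. This gives (iii).

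At each of the at most $p$ other steps, $\ell_i=1$ and $P_i/P_{i-1}$ is the squared distance from $x_i$ to that range. The product of these squared distances is the Gram determinant of linearly independent integer vectors, so it is at least one. Thus $\Lambda_b\le p+\log P_{N_b}\le p+p\log(pN_bL^2)$. ∎

### A.3 Proof of Theorem 2

The first statement follows from Theorem 1. In the i.i.d. case, $\lambda_b=O(\log N_b)$ and $V_b/N_b\to\mathbb Exx^\top$. It therefore suffices to prove (4) for the oracle.

We have
$$\big|\rho(\epsilon-u)-\rho(\epsilon)+u\psi(\epsilon)-\tfrac12\omega(\epsilon)u^2\big|\le\tfrac12u^2I(|\epsilon|\le|u|).$$
For fixed $v$, dominated convergence and the law of large numbers give
$$\sum_{i\le N_b}\big\{\rho(\epsilon_i-x_i^\top v/\sqrt{N_b})-\rho(\epsilon_i)\big\}=\tfrac12v^\top\Sigma_wv-v^\top G_b/\sqrt{N_b}+o_p(1).$$
By the Basic Corollary of Hjort and Pollard (1993), if convex random functions equal $\frac12v^\top\Sigma_wv-v^\top Z_N+o_p(1)$ pointwise, with $\Sigma_w\succ0$ and $Z_N=O_p(1)$, their minimisers equal $\Sigma_w^{-1}Z_N+o_p(1)$. The central limit theorem for $G_b/\sqrt{N_b}$ completes the proof. ∎

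### A.4 Proof of Theorem 3

Let $\gamma^2=1+12\sigma^2\lambda_b/(a^2\eta)$. Let $\mathcal E$ be the event that $\|\hat\theta\|_{V_b}\le\gamma$ and $\max_{t\le b}\|\theta_t\|_{V_t}\le\gamma$. By Lemma 1, $P(\mathcal E^c)\le\eta/4$.

On $\mathcal E$, both $|x_i^\top\hat\theta|$ and $|x_i^\top\theta_{t(i)}|$ are at most $\gamma\sqrt{\ell_i}$. Put $e_i=I(|\epsilon_i|\le\gamma\sqrt{\ell_i})$. By (7) and the definition of $q_i$, on $\mathcal E$,
$$|d_i|\le2\gamma\sqrt{\ell_i}\,e_i,\qquad \frac{d_i^2}{q_i}\le20\gamma^4\sqrt{\ell_i}\,e_i,\qquad q_i\le\frac{\ell_i^{3/2}}{\ell_i+(|\epsilon_i|-\gamma\sqrt{\ell_i})_+^2}.$$

The leverage $\ell_i$ is $\mathcal G_{t(i)}$-measurable. By (A2), the conditional mean of $e_i$ is at most $2\bar f\gamma\sqrt{\ell_i}$. That of the last fraction is at most $\bar f(2\gamma+\pi)\ell_i\le6\bar f\gamma\ell_i$. Summing over $i$,
$$\mathbb E\Big[I_{\mathcal E}\sum_i|d_i|\Big]\le4\bar f\gamma^2\lambda_b,\qquad \mathbb E\Big[I_{\mathcal E}\sum_i\frac{d_i^2}{q_i}\Big]\le40\bar f\gamma^5\lambda_b,\qquad \mathbb E[I_{\mathcal E}Q_b]\le6\bar f\gamma\lambda_b.\tag{12}$$

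(i) By (9) and (10), in either branch,
$$\|\tilde\beta_b-\hat\beta_b^\star\|_{V_b}\le\frac2a\,\bar h_b^{1/2}\sum_i(w_i+1)|d_i|.$$
Since $\mathbb E(w_i\mid\text{data})=1$, (12) and Markov's inequality bound the sum by $C\gamma^2\lambda_b/\eta$, outside an event of probability $\eta/2$. As $\gamma^2\le C\lambda_b/\eta$, this proves (i).

(ii) By (2), $\pi_{ib}^{-1}-1\le2Q_b/(mq_i)$. So (9) gives
$$\mathbb E(\|Z\|_{V_b^+}^2\mid\text{data})\le\frac{2\bar h_bQ_b}m\sum_i\frac{d_i^2}{q_i}.$$
Apply Markov's inequality at level $\eta/4$ to this conditional mean and to the last two means in (12). With probability at least $1-\eta$,
$$\|Z\|_{V_b^+}^2\le\frac{C\bar h_b\gamma^6\lambda_b^2}{\eta^3m}\le\frac{C'\bar h_b\lambda_b^5}{\eta^6m}.$$
Now use (9) and $P(\mathcal J^c)\le\delta_m$. ∎

### A.5 Lemma 2 and the proof of Theorem 4

The first batch will be a random sign matrix, and the second will force the estimator to evaluate the score of the first at a random point. We begin by showing that a short message cannot approximate the high-order moments on which this score depends.

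Let $X$ be an $n\times p$ matrix of independent uniform signs, with rows $x_i$. For $k\ge2$, put $\|X\|_{2\to k}=\sup_{\|v\|=1}\|Xv\|_k$. For every $s\ge1$,
$$(\mathbb E\|X\|_{2\to k}^s)^{1/s}\le C_{k,s}(\sqrt p+n^{1/k}).\tag{13}$$
For a standard Gaussian matrix $G$, this follows from Chevet's inequality, $\mathbb E\|G\|_{2\to k}\le\sqrt p+C\sqrt k\,n^{1/k}$, and Gaussian concentration for this 1-Lipschitz norm (Ledoux and Talagrand, 1991, Chapter 3). It passes to signs by Jensen's inequality, since $\operatorname{sgn}G=\sqrt{\pi/2}\,\mathbb E(G\mid\operatorname{sgn}G)$.

For $S\subset\{1,\dots,p\}$, write $\chi_S(x)=\prod_{j\in S}x_j$.

**Lemma 2.** *Fix an integer $k\ge2$, and let $T=(T_S)_{|S|=k+1}$ with $T_S=\sum_i\chi_S(x_i)$. There is $C_1=C_1(k)\ge1$ such that the following holds for all large $p$. If $C_1B/p\le n\le p^{k/2}$ and $\mathsf M$ is a function of $X$ with at most $2^B$ values, then*
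$$\mathbb E\|T-\mathbb E(T\mid\mathsf M)\|^2\ge\frac n2\binom p{k+1}.$$

*Proof.* We have $\mathbb E\|T\|^2=n\binom p{k+1}$. Let $X'$ be a conditionally independent copy of $X$ given $\mathsf M$. Then $X'$ is also uniform, and
$$\mathbb E\|\mathbb E(T\mid\mathsf M)\|^2=\binom p{k+1}\mathbb E\sum_{i,j}\mathcal K_{ij},\qquad \mathcal K_{ij}=\binom p{k+1}^{-1}\sum_{|S|=k+1}\chi_S(x_i)\chi_S(x_j').$$
It suffices to show $\mathbb E\sum_{i,j}\mathcal K_{ij}\le n/2$.

Put $u_{ij}=x_i^\top x_j'/p$. The sum defining $\mathcal K_{ij}$ is the coefficient of $t^{k+1}$ in $\prod_l(1+tx_{il}x'_{jl})$. For complex $t$, this product has modulus at most $\exp(p|t||u_{ij}|+p|t|^2/2)$. Cauchy's estimate on the circle $|t|=(p|u_{ij}|+\sqrt p)^{-1}$ gives
$$|\mathcal K_{ij}|\le C_k\big(|u_{ij}|^{k+1}+p^{-(k+1)/2}\big).$$

Since $\|x_i\|=\sqrt p$, we have $\sum_j|u_{ij}|^k\le Y:=p^{-k/2}\|X'\|_{2\to k}^k$. By (13) and $n\le p^{k/2}$, $\mathbb EY^2\le C_k$. The Cauchy–Schwarz inequality now gives
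$$\mathbb E\sum_{i,j}|\mathcal K_{ij}|\le C_k\Big\{\frac n{\sqrt p}+\Big(n\sum_i\mathbb E\max_ju_{ij}^2\Big)^{1/2}\Big\}.\tag{14}$$

If $x_i$ were independent of $X'$, each $\sqrt p\,u_{ij}$ would be 1-sub-Gaussian, and $\exp(\frac p4\max_ju_{ij}^2)$ would have mean at most $\sqrt2\,n$. Write $\mathrm I$ for mutual information. The entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ therefore yields
$$\frac p4\,\mathbb E\max_ju_{ij}^2\le\mathrm I(x_i;X')+\log(2n).$$
By data processing and independence of the rows,
$$\sum_i\mathrm I(x_i;X')\le\sum_i\mathrm I(x_i;\mathsf M)\le\mathrm I(X;\mathsf M)\le B .$$
So (14) is at most
$$C_kn\Big\{p^{-1/2}+\Big(\frac B{np}+\frac{\log(2n)}p\Big)^{1/2}\Big\}.$$
This is at most $n/2$ when $C_1$ and $p$ are large. ∎

*Proof of Theorem 4.* We may assume that $p$ is even. Otherwise, set the last covariate to zero and replace $r$ by $r+1$. We condition on the estimator's random numbers until the last step.

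*Step 1: the stream.* Let $k=2r$, and let $n$ be a perfect square in $[C_1B/p,\,4C_1B/p]$. For large $p$, we have $p\le n\le p^{k/2}$. Put $M=C_0\sqrt n$, where the positive integer $C_0$ is chosen below. Take $\beta_0=0$.

The first batch consists of the rows of $X$, with all responses zero. The second consists of $(Ms_j\mathbf e_j,\zeta_j)$ for $j\le p$, where $\mathbf e_j$ are the coordinate vectors and $s_j$ are uniform signs. Each $\zeta_j$ takes the two values
$$1+\frac1{2C_0^2\tau},\qquad -1-\frac1{2C_0^2(1-\tau)},$$
with probabilities chosen so that $\mathbb E\psi(\zeta_j)=0$. All these variables are independent.

Since $|\psi(\zeta_j)|\le3/2$, (A1) holds with $\sigma=2$ for every fixed $(X,s)$. The vector $z$ with entries $z_j=s_j\operatorname{sgn}\zeta_j$ is uniform on $\{\pm1\}^p$ and independent of $(X,\zeta)$. Let $\mathsf M$ be the state after the first batch.

*Step 2: reading the score from the estimate.* Define
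$$g(\beta)=\sum_{i\le n}x_i\psi(-x_i^\top\beta)=-\tfrac12X^\top X\beta+(\tau-\tfrac12)\sum_{i\le n}x_i|x_i^\top\beta|,$$
$$\Gamma_j(\beta)=-Ms_j\psi(\zeta_j-Ms_j\beta_j).$$
The full score is $g-\Gamma$, so $g(\hat\beta_2^\star)=\Gamma(\hat\beta_2^\star)$. The values of $\zeta_j$ were chosen so that $\Gamma(z/M)=-nz/(2M)$. The full score at $z/M$ is therefore $\xi/M$, where $\xi=g(z)+nz/2$. As $V_2\succeq M^2I$, strong convexity gives
$$\|\hat\beta_2^\star-z/M\|\le\|\xi\|/(aM^3).$$

Set $F=M\Gamma(\bar\beta)$, which is a function of $(\mathsf M,\zeta,z)$. The maps $\Gamma$ and $g$ have Lipschitz constants $M^2$ and $\|X\|_{2\to2}^2$, and $g(z)=Mg(z/M)$. Hence
$$\|F-g(z)\|\le M^2\|\bar\beta-\hat\beta_2^\star\|_{V_2}+\frac{\|X\|_{2\to2}^2\|\xi\|}{aM^2}.\tag{15}$$

Given $z$, the vector $\xi$ is a sum of $n$ i.i.d. centred vectors, whose norms have fourth moment $O(p^4)$. Thus $\mathbb E\|\xi\|^4\le Cn^2p^4$. By (13), $\mathbb E\|X\|_{2\to2}^8\le Cn^4$. The last term in (15) therefore has $L^2$ norm at most $C\sqrt n\,p/(aC_0^2)$, with $C$ absolute.

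*Step 3: the score cannot be recovered.* For $|S'|=k$, symmetry gives $\mathbb E_z[|x^\top z|\chi_{S'}(z)]=\alpha_k\chi_{S'}(x)$, where $\alpha_k=\mathbb E[|z_1+\dots+z_p|\,z_1\cdots z_k]$. Averaging over $z_1,z_2$, and using that $p$ is even,
$$\alpha_k=\mathbb E\big[z_3\cdots z_k\,I(z_3+\dots+z_p=0)\big].$$
Write $p-2=2l$. On this event, $\prod_{j\ge3}(1+tz_j)=(1-t^2)^l$. Comparing coefficients of $t^{k-2}$ and using exchangeability,
$$|\alpha_k|=4^{-l}\binom{2l}l\binom l{k/2-1}\Big/\binom{2l}{k-2}\ge c_kp^{-(k-1)/2}.$$

For $|S|=k+1$ and $j=\min S$, the Fourier coefficient of the $j$th coordinate of $g(z)$ at $S\setminus\{j\}$ is $(\tau-\frac12)\alpha_kT_S$. The corresponding coefficient of $F$ depends only on $(\mathsf M,\zeta)$, and $\zeta$ is independent of $X$. Bessel's inequality and Lemma 2 give
$$\mathbb E\|F-g(z)\|^2\ge(\tau-\tfrac12)^2\alpha_k^2\,\mathbb E\|T-\mathbb E(T\mid\mathsf M)\|^2\ge c_1^2np^2,$$
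where $c_1=c_1(\tau,r)>0$ does not depend on $C_0$.

*Step 4: conclusion.* Choose $C_0$ so that $C/(aC_0^2)\le c_1/2$. Then (15) gives
$$\mathbb E\|\bar\beta-\hat\beta_2^\star\|_{V_2}^2\ge\frac{c_1^2np^2}{4M^4}=\frac{c_1^2p^2}{4C_0^4n}\ge c\,\frac{p^3}B .$$
Average over the estimator's random numbers. Some fixed value of $(X,s)$ then satisfies the same bound. ∎

### A.6 Proof of Corollary 1

For rational $\tau$, a fixed integer multiple of the responses in A.5 is integral. The oracle is scale equivariant, so Theorem 4 gives the lower bound.

For the upper bound, put $N=L=p^r$. We modify Algorithm 1 in three ways.

*Drop the term $q_i/Q_t$ from (2).* The proof of (11) did not use it. Both $\pi_{i,t-1}$ and $\pi_{it}$ can now be recomputed from $x_i$, $V_{t-1}$ and $V_t$. We store the integer sums of $x_ix_i^\top$ and $x_iy_i$ separately for the two values of $\omega_i$. This determines $V_t$, $H_t$ and $U_t$ exactly, using $O(p^2\log p)$ bits.

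*Cap the sample.* If $|R_t|>2m$ at some time, discard the sample and output $H_t^+U_t$ from then on. By Chernoff's bound, this has conditional probability at most $Ne^{-m/3}$ given the data. By (10), it only adds $Ne^{-m/3}$ to $\delta_m$ in (11). The sample takes $O(mp\log p)$ bits.

*Round the pilot.* Suppose two inputs of (1) differ by $v$, and their outputs differ by $v'$. Subtracting the first-order conditions gives $\|v'\|_{V_t}^2\le v'^\top V_{t-1}v$, and so $\|v'\|_{V_t}\le\|v\|_{V_{t-1}}$. Rounding with error $N^{-3/2}$ in $\|\cdot\|_{V_t}$ after each batch therefore keeps the pilot within $N^{-1/2}$ of the exact one. This increases the bound (8) on $(\mathbb E\|d\|^2)^{1/2}$ by at most $1\le\sigma$.

Inequality (6) is deterministic and holds with $0$ in place of $\beta_0$. It then gives $\|\check\beta_t\|_{V_t}^2\le a^{-2}\sum_iy_i^2$. We may therefore round deterministically to an $N^{-3/2}$-net of the $\|\cdot\|_{V_t}$-ball of radius $L\sqrt N/a+1$. The net is determined by the stored $V_t$, and an index into it takes $O(p\log p)$ bits.

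Take $m=\lfloor c'B/(p\log p)\rfloor$, with $c'$ small enough that the state fits in $B$ bits. For $B\ge Cp^2\log^2p$ with $C$ large, we have $m\ge m_0$ and $Ne^{-m/3}\le p/m$. Proposition 1(iv) gives $\lambda_b=O(p\log p)$. The expected squared distance is thus $O(\sigma^2p\lambda_b/m)=O(\sigma^2p^3\log^2p/B)$. ∎

### A.7 Proof of Theorem 5

We combine the merging scheme of Bentley and Saxe (1980) with random reductions that preserve a barycentre, as used by Matoušek (1996) and Li, Lin and Woodruff (2022). Each reduction is corrected at the current fit.

For an index set $S$, let $V_S=\sum_{i\in S}x_ix_i^\top$, and let $\hat\beta_S$ be its oracle. The covariates are non-random and the scores are uncorrelated, so the analogue of (5) gives
$$\mathbb E\|\hat\beta_S-\beta_0\|_{V_S}^2\le\sigma^2p/a^2.\tag{16}$$

*Construction.* A summary of $S$ is a function
$$F(\beta)=\sum_{i\in S}w_i\rho(r_i(\beta))+c^\top\beta,$$
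with $w_i\ge0$, $\sum w_ix_ix_i^\top=V_S$ and $c$ in the range of $V_S$. Only observations with $w_i>0$ are stored. A single observation is summarised by its own loss.

When both halves of a dyadic block $S$ are complete, add their summaries to obtain $F_S^-$, with minimiser $\beta_S$. The weight vector of $F_S^-$ lies in the bounded polytope of non-negative weights on the stored observations that have Gram matrix $V_S$. Each vertex of this polytope has at most $p^2$ non-zero entries.

Write the weight vector as a convex combination of vertices, draw $K$ vertices independently from that combination, and average them. Use these weights, and choose $c$ so that the new summary $F_S$ has $\nabla F_S(\beta_S)=0$. It replaces the two earlier summaries.

At most $D$ summaries are retained. The estimate $\bar\beta_b$ minimises their sum. We treat this sum as one further function $F_S^-$, with $S$ the whole sample.

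*Analysis.* Let $\Delta_S=\nabla F_S-\nabla F_S^-$. Given the data and earlier draws, $\Delta_S(\beta)$ is the centred average of $K$ independent vectors of the form
$$-\sum_iw_i'x_i\{\psi(r_i(\beta))-\psi(r_i(\beta_S))\}.$$
By (F1), each has $V_S^+$-norm at most $\|\beta-\beta_S\|_{V_S}$. The conditional mean of $\|\Delta_S(\beta)\|_{V_S^+}^2$ is therefore at most $\|\beta-\beta_S\|_{V_S}^2/K$.

Now $\nabla F_S^-(\hat\beta_S)=\sum_{S'}\Delta_{S'}(\hat\beta_S)$, where $S'$ runs over all blocks reduced in forming $F_S^-$. Given the data, these terms are martingale differences. For $v$ in the range of $V_{S'}$,
$$\|v\|_{V_S^+}^2\le\operatorname{tr}(V_S^+V_{S'})\,\|v\|_{V_{S'}^+}^2 .$$
Each observation belongs to at most $D$ blocks, so $\sum_{S'}\operatorname{tr}(V_S^+V_{S'})\le pD$.

Put $e_S=\mathbb E\|\beta_S-\hat\beta_S\|_{V_S}^2$. By (F3), the triangle inequality and (16),
$$e_S\le\frac1{a^2K}\sum_{S'}\operatorname{tr}(V_S^+V_{S'})\,\mathbb E\|\hat\beta_S-\beta_{S'}\|_{V_{S'}}^2\le\frac{3pD}{a^2K}\Big(\frac{2\sigma^2p}{a^2}+\max_{S'}e_{S'}\Big).$$
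If no block has been reduced, $e_S=0$. Since $3pD/(a^2K)\le1/2$, induction gives $e_S\le12\sigma^2p^2D/(a^4K)$ for every $S$. ∎

### A.8 Proof of Proposition 2

(i) After two batches, both forms of ReER are weighted means with weights $\omega_i\in\{\tau,1-\tau\}$. In the first batch, $\omega_i=\omega(y_i-\hat\beta_1^\star)$. Define $d_i$ as in A.2 with these weights. Since $\tau>1/2$, every $d_i\ge0$, and
$$\hat\beta_2^\star-\beta_2^{\rm R}=\frac{\sum d_i}{\sum\omega_i}\ge\frac1{2n}\sum d_i .$$

Consider the event that $G_1<0$, $G_2>\sqrt n$, and the first batch contains at least $n/3$ zeros. By the central limit theorem and the law of large numbers, its probability has a positive limit. On this event $\hat\beta_1^\star<0$ and $\hat\beta_2^\star\ge1/(2\sqrt n)$. Each zero in the first batch then has $d_i=\kappa\hat\beta_2^\star$. Hence $\hat\beta_2^\star-\beta_2^{\rm R}\ge\kappa/(12\sqrt n)$.

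(ii) Let $\bar y_t$ be the mean of the first $t$ responses. Since $\mathbb E\zeta_i=-\kappa$, the strong law and summation by parts give
$$t^\alpha\bar y_t\to-\frac\kappa{1-\alpha}<-1\quad\text{almost surely}.$$
So for some $t_0$, with positive probability, $\bar y_t\le-(t+1)^{-\alpha}$ for all $t\ge t_0$. Setting $\zeta_1,\dots,\zeta_{t_0}$ to $-1$ preserves these inequalities and makes them hold for $t\le t_0$ as well. They therefore hold for all $t\ge1$ with positive probability.

On that event, $y_{t+1}\ge\bar y_{t+1}\ge\bar y_t$ for every $t$. By induction, both forms of ReER give every observation the weight $\tau$. Thus $\beta_t^{\rm R}=\bar y_t$ for all $t$, and the claim follows. ∎
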